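\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\vect}[1]{\underline{\smash{#1}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\indicator}{\mathbb{I}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}

\begin{document}

\title{A Short Proof for the Hutter--Osborne Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A single family of unit vectors shows that the Hutter--Osborne kernels for real and categorical hierarchical parameters are positive semi-definite, and closes a gap in the original categorical proof.
\end{abstract}

\section{Introduction}

Let $\sX=\sX_1\times\dots\times\sX_D$ be a product of intervals and finite sets. In a hierarchical parameter space, the dimensions form a DAG, and the values of an input $\vect{x}$ at the ancestors of $i$ decide whether dimension $i$ is \emph{active}. Write $\delta_i(\vect{x})=1$ if it is, and $\delta_i(\vect{x})=0$ if not. In what follows, $\delta_i\colon\sX\to\{0,1\}$ may be any function.

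Hutter and Osborne \cite{HO} give each dimension a distance of the form
\begin{equation}\label{eq:d}
d_i(\vect{x},\vect{x}')=
\begin{cases}
0 & \text{if $i$ is active in neither input,}\\
\omega_i & \text{if $i$ is active in exactly one,}\\
\omega_i\, s_i(x_i,x_i') & \text{if $i$ is active in both.}
\end{cases}
\end{equation}
Their weight $\omega_i$ is a product of numbers in $[0,1]$; we allow any $\omega_i\ge0$. Their two choices of $s_i$ are recalled in Sections \ref{sec:real} and \ref{sec:cat}.

\begin{define}\label{def:psd}
A symmetric function $k\colon S\times S\to\reals$ is \emph{positive semi-definite} if the matrix $[k(z_m,z_n)]_{m,n=1}^N$ is positive semi-definite for all $N$ and all $z_1,\dots,z_N\in S$. A function $\kappa\colon[0,\infty)\to\reals$ is a \emph{covariance function over $\reals^P$} if $\kappa(\|\vect{y}-\vect{y}'\|)$ is positive semi-definite on $S=\reals^P$, where $\|\cdot\|$ is the Euclidean norm.
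\end{define}

The main result of \cite{HO} is that
\[
k_i(\vect{x},\vect{x}')=\kappa\bigl(d_i(\vect{x},\vect{x}')\bigr)
\]
is positive semi-definite on $\sX$ for every Euclidean covariance function $\kappa$. We prove it as Propositions \ref{prop:real} and \ref{prop:cat}. We assume that $\kappa$ is a covariance function only over the space used in \cite{HO}: $\reals^2$ for an interval, and $\reals^{m_i}$ for $m_i$ categories. The result for the combined kernels $\sum_i k_i$ and $\prod_i k_i$ follows, since sums and entrywise products of positive semi-definite matrices are positive semi-definite (for products, this is Schur's theorem \cite{Schur}).

We deal with activity once, for both kinds of dimension. The idea is taken from \cite{HO}: put active inputs on a sphere and inactive inputs at its centre.

\begin{prop}\label{prop:unit}
Suppose that $s_i(t,t')=\|\vect{q}_t-\vect{q}_{t'}\|$ for Euclidean unit vectors $(\vect{q}_t)_{t\in\sX_i}$ whose span has dimension at most $P$. Then $k_i$ is positive semi-definite for every covariance function $\kappa$ over $\reals^P$.
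\end{prop}

\begin{proof}
Using an orthonormal basis of the span, regard the $\vect{q}_t$ as elements of $\reals^P$, and put $f_i(\vect{x})=\omega_i\,\delta_i(\vect{x})\,\vect{q}_{x_i}$. Then
\begin{equation}\label{eq:iso}
\|f_i(\vect{x})-f_i(\vect{x}')\|=d_i(\vect{x},\vect{x}'),
\end{equation}
because the left side is $0$, $\omega_i$ or $\omega_i s_i(x_i,x_i')$ according as $i$ is active in neither, one or both inputs. So the matrix of $k_i$ at $\vect{x}_1,\dots,\vect{x}_N$ is the matrix of $\kappa(\|\vect{y}-\vect{y}'\|)$ at $f_i(\vect{x}_1),\dots,f_i(\vect{x}_N)$, which is positive semi-definite by hypothesis.
\end{proof}

It remains to supply the unit vectors. With $\vect{e}_0,\vect{e}_1,\vect{e}_2,\dots$ orthonormal, we take all of them from the family
\begin{equation}\label{eq:q}
\vect{q}(\theta,j)=\cos\theta\;\vect{e}_0+\sin\theta\;\vect{e}_j,
\qquad \theta\in\reals,\quad j\ge1.
\end{equation}
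A real parameter moves $\theta$ and leaves $j$ fixed. A categorical parameter moves $j$ and leaves $\theta$ fixed.

For fixed $j$, \eqref{eq:q} is the circle of \cite{HO}, also used in the arc kernel of Swersky et al.\ \cite{Swersky}; here only the verification is shortened. For fixed $\theta$, it is the classical representation of equicorrelated variables by a common term plus individual terms \cite{DS}, which Roustant et al.\ \cite[Section 3.1]{Roustant} use for categorical kernels. The main simplification is to use these vectors in place of the categorical embedding of \cite{HO}. They need no normalization, and the required distance can be prescribed directly.

\section{Bounded Real Dimensions}\label{sec:real}

For $\sX_i=[l_i,u_i]$ with $l_i<u_i$, and a parameter $\rho_i\in[0,1]$, the distance of \cite{HO} is \eqref{eq:d} with
\begin{equation}\label{eq:sreal}
s_i(t,t')=\sqrt{2-2\cos(\theta_t-\theta_{t'})},
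\qquad \theta_t=\frac{\pi\rho_i\,t}{u_i-l_i}.
\end{equation}

\begin{prop}\label{prop:real}
With $s_i$ as in \eqref{eq:sreal}, $k_i$ is positive semi-definite on $\sX$ for every covariance function $\kappa$ over $\reals^2$.
\end{prop}

\begin{proof}
The unit vectors $\vect{q}_t=\vect{q}(\theta_t,1)$ lie in a plane, at polar angles $\theta_t$. By the law of cosines, $\|\vect{q}_t-\vect{q}_{t'}\|^2=2-2\cos(\theta_t-\theta_{t'})$. Apply Proposition \ref{prop:unit} with $P=2$.
\end{proof}

\section{Categorical Dimensions}\label{sec:cat}

Label the categories so that $\sX_i=\{1,\dots,m_i\}$. For a parameter $\rho_i\in[0,1]$, the distance of \cite{HO} is \eqref{eq:d} with
\begin{equation}\label{eq:scat}
s_i(j,j')=\sqrt2\,r_i\,\indicator_{j\ne j'},
\end{equation}
where $r_i=\rho_i/Q_i$ and $Q_i=1+(m_i-1)(1-\rho_i)^2$. Since $Q_i\ge1$, we have $0\le r_i\le1$, and this is all that the proof needs to know about $r_i$.

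\begin{prop}\label{prop:cat}
With $s_i$ as in \eqref{eq:scat} and any $r_i\in[0,1]$, $k_i$ is positive semi-definite on $\sX$ for every covariance function $\kappa$ over $\reals^{m_i}$.
\end{prop}

\begin{proof}
Take the $m_i$ unit vectors $\vect{q}_j=\vect{q}(\arcsin r_i,\,j)$. Their $\vect{e}_0$ components are equal, so
\[
\|\vect{q}_j-\vect{q}_{j'}\|=r_i\,\|\vect{e}_j-\vect{e}_{j'}\|=\sqrt2\,r_i\,\indicator_{j\ne j'}.
\]
As $m_i$ vectors span at most $m_i$ dimensions, Proposition \ref{prop:unit} applies with $P=m_i$.
\end{proof}

This completes the proof of the main result. It also avoids a slip in the proof of Proposition 4 of \cite{HO}. There, category $j$ is sent to
\[
\frac{\omega_i}{\sqrt{Q_i}}\Bigl(\vect{e}_j+(1-\rho_i)\sum_{1\le l\le m_i,\ l\ne j}\vect{e}_l\Bigr).
\]
Two such points are $\omega_i\sqrt2\,\rho_i/\sqrt{Q_i}$ apart, but the calculation drops the square root on $Q_i$. The map is therefore not in general an isometry for the stated distance. For example, when $m_i=2$, $\rho_i=1/2$ and $\omega_i=1$, the two points are $(2,1)/\sqrt5$ and $(1,2)/\sqrt5$, at squared distance $2/5$, whereas $d_i^2=8/25$. To reach the stated distance, that argument needs an additional change of the parameter $\rho_i$. Proposition \ref{prop:cat} covers both versions at once, since $\rho_i/Q_i$ and $\rho_i/\sqrt{Q_i}$ both lie in $[0,1]$.

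\appendix

\section{Proof of pseudometric and sign properties}

Two side claims of \cite{HO} remain; neither was used above. The first is treated there by a separate case analysis for each kind of dimension.

\begin{prop}
For both choices of $s_i$, the distance $d_i$ is a pseudometric on $\sX$.
\end{prop}

\begin{proof}
By \eqref{eq:iso}, $d_i$ vanishes on the diagonal and inherits non-negativity, symmetry and the triangle inequality from the Euclidean norm.
\end{proof}

The second is implicit in the codomain $\reals^+$ given there for $k_i$. It holds when $\kappa$ is a covariance function in all dimensions, by the following classical fact (compare \cite{Schoenberg}).\footnote{A fixed dimension would not suffice for this claim. The function $\kappa(t)=\sin(4t)/(4t)$, with $\kappa(0)=1$, is a covariance function over $\reals^3$, because $\kappa(\|\vect{y}\|)$ is the characteristic function of the uniform distribution on the sphere of radius $4$. Yet $\kappa(1)<0$.}

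\begin{prop}
If $\kappa$ is a covariance function over $\reals^P$ for every $P$, then $\kappa\ge0$, and hence $k_i\ge0$.
\end{prop}

\begin{proof}
For $t\ge0$, the points $t\,\vect{e}_n/\sqrt2$, $n=1,\dots,N$, are at mutual distance $t$. The entries of a positive semi-definite matrix have a non-negative sum, so $N\kappa(0)+N(N-1)\kappa(t)\ge0$. Divide by $N^2$ and let $N\to\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DS}
C.~W. Dunnett and M.~Sobel.
Approximations to the probability integral and certain percentage points of a multivariate analogue of Student's $t$-distribution.
\emph{Biometrika}, 42:258--260, 1955.

\bibitem{HO}
F.~Hutter and M.~A. Osborne.
A kernel for hierarchical parameter spaces.
arXiv:1310.5738, 2013.

\bibitem{Roustant}
O.~Roustant, E.~Padonou, Y.~Deville, A.~Cl\'ement, G.~Perrin, J.~Giorla and H.~Wynn.
Group kernels for Gaussian process metamodels with categorical inputs.
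arXiv:1802.02368, 2018.

\bibitem{Schoenberg}
I.~J. Schoenberg.
Metric spaces and completely monotone functions.
\emph{Annals of Mathematics}, 39:811--841, 1938.

\bibitem{Schur}
I.~Schur.
Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 140:1--28, 1911.

\bibitem{Swersky}
K.~Swersky, D.~Duvenaud, J.~Snoek, F.~Hutter and M.~A. Osborne.
Raiders of the lost architecture: Kernels for Bayesian optimization in conditional parameter spaces.
arXiv:1409.4011, 2014.

\end{thebibliography}

\end{document}
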